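# Computing the volume of a set which contains, or nearly is, a convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the volume of a set $S\subseteq[0,1]^n$, not assumed convex, which is given by a membership oracle and a source of uniform random points. We work in the real-number model. Suppose $S$ contains an unknown convex body with a fraction $\alpha$ of its volume, and is otherwise arbitrary. We approximate $\mathrm{vol}\,S$ within $1+\epsilon$ in time polynomial in $n$, $\log(1/\mathrm{vol}\,S)$, $1/\alpha$ and $1/\epsilon$, using only $O(1/(\alpha\epsilon^2))$ random points. We also give a polynomial time approximation scheme for sets which differ from a convex body in an arbitrary $c/(n\log n)$ fraction of their volume, for a small constant $c$. On any other set both algorithms, with high probability, either answer correctly or decline to answer. Without random points, exponentially many queries are needed even when $S$ exceeds a convex body by a $2^{-n}$ fraction.

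## 1 Introduction

The simplest randomized way to measure a set is to scatter points in a box and count the hits. This asks nothing of the set, but in high dimension there are usually no hits. Dyer, Frieze and Kannan [8] showed that polynomial time suffices for a convex body given by a membership oracle. Dyer and Frieze [7] improved the algorithm and asked how far it extends to other integration problems. Much faster algorithms are now known; see [5, 16, 19].

These algorithms depend on an exact promise. They start in an exponentially small part of the body, where an exponentially small set of wrong answers can mislead them. They also give no warning if the promise is false.

We show here that, once random points of the set are available, much weaker hypotheses suffice.

- It is enough that the set *contain* one convex body of comparable volume. Nothing is assumed about the rest of the set, and we are not told where the convex body is. The number of random points needed does not depend on the dimension.
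- It is also enough that the set be obtained from a convex body by adding and deleting an arbitrary $c/(n\log n)$ fraction of the volume.
- In both cases the hypothesis is needed only to ensure that an answer is produced. The guarantee against wrong answers holds for every set.

Section 2 describes the model. Section 3 shows that the random points cannot be dispensed with, and bounds their number from below. The algorithms and their analysis are in Section 4, and Section 5 gives applications. Section 6 states what we have not been able to prove.

## 2 The oracle model

Throughout, $n\ge2$ and $S\subseteq[0,1]^n$ is a Borel set with $\mathrm{vol}\,S\ge2^{-L}$, where $L\geq 1$ is known. We have two kinds of access to $S$.

- The *membership oracle* says whether a given point is in $S$.
- The *generator* returns independent uniform points of $S$.

This pair of oracles was used by Rademacher and Vempala [24] in studying convexity testing. Since $S$ has no regularity, we compute with real numbers. Arithmetic, comparisons, roots, uniform and Gaussian variates, and oracle calls each cost one unit.

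For $0<\epsilon\le1$, an *$\epsilon$-approximation* to $V$ is a number in $[V/(1+\epsilon),(1+\epsilon)V]$. Our algorithms may *decline*, that is, stop without output. An algorithm is *$\xi$-sound* if, for every $S$, it outputs a number which is not an $\epsilon$-approximation to $\mathrm{vol}\,S$ with probability at most $\xi$. We take $0<\xi\le\frac12$.

We estimate a probability $p>0$ by repeating the experiment until there are $r=O(\epsilon^{-2}\log(1/\xi))$ successes, and taking the observed frequency. With probability at least $1-\xi$ this gives an $\epsilon$-approximation and uses at most $2r/p$ repetitions, whatever the value of $p$ (see [6]). Every procedure below is given a polynomial time limit, and declines if the limit is reached. This cannot increase the probability of a wrong output.

## 3 Hardness results

Neither oracle is sufficient alone. Eldan [9] proved that polynomially many random points do not determine the volume within a constant factor, even for convex bodies. For the membership oracle we have the following. (The sets can be rescaled to lie in the unit cube.)

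**Theorem 1** *Suppose we are promised that there is a convex body $K$ with*
$$B(0,1)\subseteq K\subseteq S\subseteq B(0,48),\qquad \mathrm{vol}(S\setminus K)\le2^{-n}\,\mathrm{vol}\,K.$$
*Any randomized algorithm which uses only the membership oracle, and with probability $\frac23$ estimates $\mathrm{vol}\,S$ within a factor less than $2^{n/2}$, makes at least $\frac23(16/11)^{n-1}$ queries in the worst case.*

**Proof** For a uniformly random unit vector $\theta$, let
$$K_\theta=\mathrm{conv}\big(B(0,1)\cup B(32\theta,16)\big),\qquad S_\theta=K_\theta\cup B(0,8).$$
Both $S_\theta$ and $S_0=B(0,8)$ satisfy the promise, and $\mathrm{vol}\,S_\theta\ge2^n\,\mathrm{vol}\,S_0$.

A point $z\in K_\theta$ lies in $B(32t\theta,1+15t)$ for some $t\in[0,1]$. If $|z|>8$ then $t>1/7$. The angle between $z$ and $\theta$ is then acute, with sine at most $(1+15t)/(32t)<11/16$. For fixed $z$ this has probability at most $\frac12(11/16)^{n-1}$.

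Thus $q$ queries receive the same answers from $S_\theta$ as from $S_0$, except with probability $\frac q2(11/16)^{n-1}$. No estimate is correct for both sets, so this quantity is at least $\frac13$. □

**Theorem 2** *Let $\alpha,\epsilon\le\frac14$ and $L\ge4$. Suppose an algorithm makes at most $2^L/100$ membership queries, and with probability $\frac34$ gives an $\epsilon$-approximation to $\mathrm{vol}\,S$ whenever $S$ contains a convex body of volume at least $\alpha\,\mathrm{vol}\,S$. Then it uses $\Omega(1/(\alpha\epsilon^2))$ random points.*

**Proof** Let $v=2^{-L}$ and $K=[0,2\alpha v]\times[0,1]^{n-1}$. Divide the half-cube $z_1\ge\frac12$ into congruent cells, whose number we let tend to infinity. For $b\in\{0,1\}$, form $S_b$ by adding randomly chosen cells to $K$ until the volume reaches $(1+3b\epsilon)v$. At most a fraction $4v$ of the cells is used.

Suppose the algorithm takes $t$ random points. Those outside $K$ are, up to an error $o(1)$, independent uniform points of the half-cube lying in previously untouched cells. With probability at least $1-\frac1{25}-o(1)$, no query discovers a further cell of $S_b$.

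Up to these errors, the run can be simulated without knowing $b$ from the $t$ bits recording which random points are in $K$. These bits have mean $2\alpha/(1+3b\epsilon)+o(1)$, so the relative entropy between the two cases is $O(t\alpha\epsilon^2)$. No output is correct for both values of $b$. By Pinsker's inequality, the two success probabilities sum to at most
$$1+\tfrac2{25}+O\big(\sqrt{t\alpha\epsilon^2}\big)+o(1).$$
This must be at least $\frac32$. □

## 4 Randomized volume approximation

Some departures from convexity have been treated before. Applegate and Kannan [2] integrate functions which are everywhere within a modest factor of being log-concave; see also [7, Corollary 2]. Bringmann and Friedrich [3] treat unions, given separate access to each piece. Chandrasekaran, Dadush and Vempala [4] treat star-shaped sets with a large kernel, given access to the kernel. Ge, Lee and Risteski [10] and Koehler, Lee and Vuong [18] sample from mixtures of well-behaved components, the latter starting from data.

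Each of these results places a condition on the whole set or distribution. The first four need no random points, so our results do not supersede them. We know of no earlier polynomial time algorithm under the hypothesis of either theorem below.

**Theorem 3** *There is a $\xi$-sound algorithm which, given $\alpha\in(0,1]$, runs in time polynomial in $n,L,1/\alpha,1/\epsilon,\log(1/\xi)$ and uses $O(\alpha^{-1}\epsilon^{-2}\log(1/\xi))$ random points. If $S$ contains a convex body $K$ with $\mathrm{vol}\,K\ge\alpha\,\mathrm{vol}\,S$, it outputs an $\epsilon$-approximation to $\mathrm{vol}\,S$ with probability at least $1-\xi$.*

For constant $\xi$, the number of random points is optimal in the range covered by Theorem 2.

**Theorem 4** *There is an absolute constant $c>0$ and a $\xi$-sound algorithm, running in time polynomial in $n,L,1/\epsilon,\log(1/\xi)$, with the following property. If some convex body $K$ satisfies*
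$$\mathrm{vol}(S\,\triangle\,K)\le\frac{c}{n\log n}\,\mathrm{vol}\,S,$$
*then it outputs an $\epsilon$-approximation to $\mathrm{vol}\,S$ with probability at least $1-\xi$.*

Several of the tools are borrowed.

- We join all phases of the usual product estimator into one chain. This is simulated tempering [22], with regeneration at one end as in Geyer and Thompson [11].
- We use the chain to correct its own weights, as Jerrum, Sinclair and Vigoda [14] do for the permanent.
- We compare runs from the two ends, as in Bennett [1] and Grosse, Ghahramani and Adams [13].
- We step along differences of earlier samples, as in Gilks, Roberts and George [12].

The difficulty is that the chain need not mix, or even be connected, since an adversary may fill $S$ with traps. Our analysis makes no use of a mixing time. We study instead the probability that a walk returns to its base before being killed. It is close to 1 on the convex part of $S$, and whatever it is elsewhere cancels from the estimate.

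### 4.1 The volume algorithm

A *ladder* consists of

- sets $T_0,\dots,T_j$ of positive volume, called *levels*, each of the form $S\cap Q$ for a known box $Q$;
- positive weights $w_0=1,w_1,\dots,w_j$;
- for each $i\ge1$, a *step law* $\sigma_i$ on $\mathbf R^n$, invariant under $v\mapsto-v$.

We must be able to sample uniformly from $T_0$.

The states of the walk are the pairs $(i,z)$ with $i\ge1$ and $z\in T_i$, together with one state $o$ representing all of $T_0$. From $(i,z)$ the walk chooses one of three moves, each with probability $\frac13$.

- Draw $v$ from $\sigma_i$, and move to $(i,z+v)$ if $z+v\in T_i$.
- If level $i+1$ exists and $z\in T_{i+1}$, move to $(i+1,z)$ with probability $\min\{1,w_{i+1}/w_i\}$.
- If $z\in T_{i-1}$, move to $(i-1,z)$ with probability $\min\{1,w_{i-1}/w_i\}$.

Here $(0,z)$ means $o$, and a rejected move leaves the state unchanged. From $o$, the walk draws $z$ uniformly from $T_0$ and proceeds as from $(0,z)$, with only the second move allowed to succeed.

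Define a measure $m$ by $m(o)=1$ and
$$m(A)=w_i\,\mathrm{vol}\,A/\mathrm{vol}\,T_0\qquad\text{for a subset $A$ of level $i$}.$$
The transition kernel $P$ is reversible with respect to $m$.

Before each step the walk *dies* with probability $\lambda\le\frac12$. Let $h(s)$ be the probability that the walk from state $s$ reaches $o$ before dying, with $h(o)=1$. Write $h_i(z)=h(i,z)$ and $h_0\equiv1$.

A *trial* starts at $o$ and runs until the walk dies or is at $o$ again after a step. It takes at most $1/\lambda$ steps on average. Lemma 1 below shows that, for $i\ge1$ and $A\subseteq T_i$,
$$\Pr(\text{the trial dies in level $i$ at a point of }A)=\frac{\lambda w_i}{\mathrm{vol}\,T_0}\int_Ah_i(z)\,dz.\tag{1}$$
Repeating trials until one dies in level $i$ therefore gives a point with density proportional to $h_i$. We call this *drawing from level $i$*. Drawing from level 0 means sampling uniformly from $T_0$.

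The ladder is built one level at a time, up to level $N$. Stage $j$ is as follows.

1. Draw points from level $j-1$ and use them to choose $\sigma_j$. (In Section 4.5 they are also used to choose $T_j$.)
2. Add level $j$ with the provisional weight $w_j=w_{j-1}$.
3. Use (1) to estimate $a=\int_{T_j}h\,dm$ within a factor 2, and divide $w_j$ by the estimate.

When the ladder is complete, let $p$ be the probability that a trial dies in level $N$. Let $q$ be the probability that the walk, started at a uniform point of level $N$, reaches $o$ before dying. By (1) and the definition of $h$,
$$p=\frac{\lambda w_N}{\mathrm{vol}\,T_0}\int_{T_N}h_N,\qquad q=\frac1{\mathrm{vol}\,T_N}\int_{T_N}h_N.$$
Hence, if $q>0$,
$$\frac{\mathrm{vol}\,T_N}{\mathrm{vol}\,T_0}=\frac{p}{\lambda w_Nq}.\tag{2}$$

In both algorithms, one end of the ladder is $S$ and the other is $S\cap Q$ for a small box $Q$. We sample from $S\cap Q$, and estimate its volume, by testing uniform points of $Q$. Thus (2) expresses $\mathrm{vol}\,S$ in terms of three probabilities, each of which we estimate within a factor $1+\epsilon/7$ by fresh experiments.

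Equation (2) holds for every set $S$ and every ladder. This proves soundness. It remains to show that, under the hypotheses of the theorems, the probabilities involved are not too small.

### 4.2 The return probability

**Lemma 1** *Equation (1) holds. Moreover, if $M$ is the total mass of $m$, then*
$$I:=\iint|h(s)-h(s')|\,m(ds)P(s,ds')\le M\sqrt\lambda.$$

**Proof** Let $X_t$ be the walk without deaths, and let $\tau$ be its first time at $o$. For a set $A$ of states not containing $o$, and $t\ge1$, reversibility and $m(o)=1$ give
$$\Pr{}_o(X_1,\dots,X_t\ne o,\ X_t\in A)=\int_A\Pr{}_s(\tau=t)\,m(ds).$$
Multiply by $\lambda(1-\lambda)^t$ and sum over $t$. Since $h(s)=\sum_t(1-\lambda)^t\Pr_s(\tau=t)$, we obtain (1).

Away from $o$ we have $h=(1-\lambda)Ph$, and $1-h$ vanishes at $o$. Therefore
$$\iint(h(s)-h(s'))^2\,m(ds)P(s,ds')=2\int(1-h)(Ph-h)\,dm=\frac{2\lambda}{1-\lambda}\int h(1-h)\,dm\le\lambda M.$$
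Now apply the Cauchy–Schwarz inequality. □

We say that a step law is *$(\Phi,\mu)$-expanding on $G$* if, for every Borel $A\subseteq G$,
$$\int_A\Pr(z+v\in G\setminus A)\,dz\ \ge\ \Phi\big(\min\{\mathrm{vol}\,A,\mathrm{vol}(G\setminus A)\}-\mu\,\mathrm{vol}\,G\big).$$
This is the $\mu$-conductance of Lovász and Simonovits [20]. We require it only on a part of each level.

Fix $\beta,\Phi\in(0,1]$ and $0<\mu\le\beta/16$, and put
$$\lambda=\big(\Phi\mu^2\beta^4/(64N^2)\big)^2.$$
A ladder with levels $0,\dots,j$, where $j\le N$, is *good* if there are sets $G_i\subseteq T_i$ such that

- (G1) $\mathrm{vol}\,G_i\ge\beta\,\mathrm{vol}\,T_i$;
- (G2) $\mathrm{vol}(G_{i-1}\cap G_i)\ge\beta\max\{\mathrm{vol}\,G_{i-1},\mathrm{vol}\,G_i\}$ for $i\ge1$;
- (G3) $\sigma_i$ is $(\Phi,\mu)$-expanding on $G_i$ for $i\ge1$;
- (G4) $m(G_i)\ge\beta^2/2$ and $m(T_i)\le4/\beta^2$.

For $i=0$ we put $m(G_0)=\mathrm{vol}\,G_0/\mathrm{vol}\,T_0$. The sets $G_i$ are not known to the algorithm.

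**Lemma 2** *In a good ladder, $\int_{G_i}(1-h_i)\le3\mu\,\mathrm{vol}\,G_i$ for every $i$.*

**Proof** Let $a_i\le b_i$ be lower and upper $2\mu$-quantiles of $h_i$ on $G_i$. Thus $\{h_i<a_i\}$ and $\{h_i>b_i\}$ each occupy at most a fraction $2\mu$ of $G_i$. For $a_i<t<b_i$, both $\{h_i>t\}$ and its complement occupy at least this fraction. We have $a_0=b_0=1$.

For such $t$, (G3) shows that the flow $m(ds)P(s,ds')$ from $\{h_i>t\}$ to $\{h_i\le t\}$ within $G_i$ is at least $\frac13\Phi\mu\,m(G_i)$. Integrating over $t$ and using (G4),
$$b_i-a_i\le\frac{6I}{\Phi\mu\beta^2}.$$

Next let $O$ be the set of $z\in G_{i-1}\cap G_i$ with $h_{i-1}(z)\ge a_{i-1}$ and $h_i(z)\le b_i$. By (G2) and $\mu\le\beta/16$,
$$\mathrm{vol}\,O\ge\tfrac12\beta\max\{\mathrm{vol}\,G_{i-1},\mathrm{vol}\,G_i\}.$$
The flow from level $i-1$ to level $i$ through $O$ is
$$\frac{\min\{w_{i-1},w_i\}\,\mathrm{vol}\,O}{3\,\mathrm{vol}\,T_0}\ge\frac\beta6\min\{m(G_{i-1}),m(G_i)\}\ge\frac{\beta^3}{12}.$$
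Hence $a_{i-1}-b_i\le12I/\beta^3\le2I/(\Phi\mu\beta^2)$.

Adding these inequalities along the ladder gives $1-a_i\le8NI/(\Phi\mu\beta^2)$. By (G4), $M\le8N/\beta^2$. Lemma 1 and the choice of $\lambda$ now give $a_i\ge1-\mu$. So $1-h_i\le\mu$ on all but a fraction $2\mu$ of $G_i$. □

The next lemma shows that errors in the weights do not accumulate from stage to stage.

**Lemma 3** *Suppose each level satisfies (G1)–(G3) when it is added, and each estimate in step 3 is within a factor 2. Then the ladder is good throughout its construction. A trial dies in any given level $i\ge1$ with probability at least $\lambda\beta^2/4$.*

**Proof** We show by induction that, with the final weights,
$$\beta/2\le m(G_i)\le4.\tag{3}$$
By (G1) this implies (G4), and it holds for $i=0$.

With the provisional weight, (G2) and (3) give $\beta^2/2\le m(G_j)\le4/\beta$. By (G1), $m(T_j)\le4/\beta^2$, so the ladder is good. Lemma 2 gives
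$$\tfrac12m(G_j)\le a\le m(T_j).$$
After dividing $w_j$ by the estimate of $a$, we therefore have $m(G_j)\le4$ and $m(T_j)\ge\frac12$. With (G1), this gives (3). The last assertion follows from (1), Lemma 2 and (G4). □

Under these hypotheses, drawing a point and estimating a weight take expected time polynomial in $n,N,1/\Phi,1/\mu$ and the cost of sampling from $T_0$ and the step laws. We make each weight estimate fail with probability at most $1/(100N)$.

### 4.3 Convex bodies and isoperimetry

We use the following known facts about a convex body $C\subseteq\mathbf R^n$.

**(F1)** If $C$ has width $w$ in some direction, a slab of width $a$ perpendicular to that direction contains at most a fraction $na/w$ of its volume [7, Corollary 3].

**(F2)** Let $S_1,S_2\subseteq C$ be at distance at least $t$ in some norm, in which $C$ has diameter at most $d$. Then, by [7, Theorem 2],
$$\min\{\mathrm{vol}\,S_1,\mathrm{vol}\,S_2\}\le\frac d{2t}\,\mathrm{vol}\big(C\setminus(S_1\cup S_2)\big).$$

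**(F3)** If the norm is Euclidean and the uniform distribution on $C$ has covariance at most $s^2$ times the identity, the factor $d/(2t)$ in (F2) may be replaced by $O(s\sqrt{\log n}/t)$. This is Klartag's isoperimetric inequality [17], integrated over neighbourhoods of $S_1$.

**(F4)** Let $C$ be isotropic, that is, with mean zero and identity covariance. It contains the unit ball [15], and each one-dimensional marginal has density at most 1 [21]. For an absolute constant $c_0$ and all $t\ge1$, a uniform point satisfies $\Pr(|z|\ge c_0t\sqrt n)\le e^{-t\sqrt n}$ [23].

**(F5)** If $C\subseteq[0,1]^n$, the points of $C$ within distance $s$ of its boundary have volume at most $2ns$. This holds because convex subsets of the cube have surface area at most $2n$.

The two lemmas below follow the standard route from isoperimetry to conductance [7, 16, 20].

**Lemma 4** *Suppose $C$ contains $0,e_1,\dots,e_n$ and has width at most $D$ in each coordinate. Let $\delta=\mu/(2n^2)$. For Borel $A\subseteq C$ and $t$ uniform on $[-\delta,\delta]$, put*
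$$F_l=\int_A\Pr(z+te_l\in C\setminus A)\,dz.$$
*Then*
$$\sum_{l=1}^nF_l\ge\frac{\delta}{6nD}\big(\min\{\mathrm{vol}\,A,\mathrm{vol}(C\setminus A)\}-\mu\,\mathrm{vol}\,C\big).$$

**Proof** The body $C$ contains the cube $[0,1/n]^n$. Shrink $C$ about the centre of this cube by the factor $1-\mu/n$, obtaining $C'$. Then $C'+[-\delta,\delta]^n\subseteq C$ and $\mathrm{vol}\,C'\ge(1-\mu)\,\mathrm{vol}\,C$.

For $y$ uniform on $[-\delta,\delta]^n$, let
$$u(z)=\Pr(z+y\in A),\qquad J=\int_{C'}|u-1_A|.$$
Pass from $z\in C'$ to $z+y$ one coordinate at a time. This path stays in $C$, and its $l$th step crosses between $A$ and $C\setminus A$ with total measure at most $2F_l$. Hence $J\le2\sum_lF_l$.

Let
$$S_1=\{z\in C'\cap A:u\ge\tfrac23\},\qquad S_2=\{z\in C'\setminus A:u\le\tfrac13\}.$$
The rest of $C'$ has volume at most $3J$. Since $|u(z)-u(z')|\le\|z-z'\|_1/(2\delta)$, the two sets are at $\ell_1$ distance at least $2\delta/3$. The $\ell_1$ diameter of $C'$ is at most $nD$. So (F2) gives
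$$\min\{\mathrm{vol}(C'\cap A),\mathrm{vol}(C'\setminus A)\}\le3J\Big(1+\frac{3nD}{4\delta}\Big)\le\frac{3nD}\delta J,$$
and the lemma follows. □

**Lemma 5** *Let $\mu=1/200$ and $\delta=\mu/(80n)$. There is a number $\Phi_0=\Omega(1/(n\sqrt{\log n}))$ with the following property. Suppose the covariance of $C$ has all eigenvalues in $[\frac18,48]$, and $G\subseteq C$ satisfies*
$$\mathrm{vol}(C\setminus G)\le\tfrac12\mu\Phi_0\,\mathrm{vol}\,G.$$
*Then the step $\delta g$, with $g$ standard Gaussian, is $(\Phi_0,\mu)$-expanding on $G$.*

**Proof** By (F4), $C$ contains a ball of radius $\frac13$, so its surface area is at most $3n\,\mathrm{vol}\,C$. The set of $z\in C$ with $z+v\notin C$ has volume at most $\int_{\partial C}\max\{0,\nu\cdot v\}$, where $\nu$ is the outward normal. Hence $\ell(z)=\Pr(z+\delta g\in C)$ satisfies
$$\int_C(1-\ell)\le2n\delta\,\mathrm{vol}\,C.$$
The function $\ell$ is log-concave, so $C'=\{z\in C:\ell(z)\ge0.9\}$ is convex. By Markov's inequality it contains at least a fraction $1-\mu/4$ of $C$. Its covariance therefore has eigenvalues at most 49.

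Let $A\subseteq C$ and $F=\int_A\Pr(z+\delta g\in C\setminus A)\,dz$. By symmetry $F$ is also the flow from $C\setminus A$ to $A$. Let $S_1\subseteq C'\cap A$ and $S_2\subseteq C'\setminus A$ consist of the points from which the step crosses to the other part of $C$ with probability at most $0.1$. The rest of $C'$ has volume at most $20F$.

The probability of stepping into $A$ is at least $0.8$ on $S_1$ and at most $0.1$ on $S_2$. It is Lipschitz with constant $1/(\delta\sqrt{2\pi})$, so the two sets are at distance at least $\delta$. By (F3), for some $\Phi_0\le1$ of order $\delta/\sqrt{\log n}$,
$$F\ge\Phi_0\big(\min\{\mathrm{vol}\,A,\mathrm{vol}(C\setminus A)\}-\tfrac14\mu\,\mathrm{vol}\,C\big).$$

Now let $A\subseteq G$. By symmetry of the step, the flow from $A$ into $C\setminus G$ is at most $\mathrm{vol}(C\setminus G)$. Subtract this from $F$ and use $\mathrm{vol}\,C\le2\,\mathrm{vol}\,G$. □

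### 4.4 Sets containing a convex body

We now prove Theorem 3. Let $K\subseteq S$ be convex with $\mathrm{vol}\,K\ge\alpha\,\mathrm{vol}\,S$. Put
$$d=\big\lceil L+\log_2(40n^{3/2}/\alpha)\big\rceil,\qquad N=nd,\qquad\beta=\frac\alpha{20N},\qquad\mu=\frac{\epsilon\beta}{16}.$$

Take a point $x$. Bisect the unit cube $N$ times, cycling through the coordinates and always keeping the half containing $x$. Number the resulting boxes from the smallest:
$$x\in Q_0\subset Q_1\subset\dots\subset Q_N=[0,1]^n.$$
Let $T_i=S\cap Q_i$ and $G_i=K\cap Q_i$.

**Lemma 6** *If $x$ is uniform in $K$, then with probability at least $17/20$ we have $Q_0\subseteq K$, and (G1) and (G2) hold for all $i$.*

**Proof** The diameter of $Q_0$ is $2^{-d}\sqrt n$. By (F5), $Q_0\not\subseteq K$ has probability at most $2n^{3/2}2^{-d}/\mathrm{vol}\,K\le\frac1{20}$.

Consider all boxes $Q$ of the bisection tree with $\mathrm{vol}(K\cap Q)<\beta\,\mathrm{vol}(S\cap Q)$. The maximal ones have disjoint interiors, so together they meet $K$ in volume at most $\beta\,\mathrm{vol}\,S$. Thus (G1) fails with probability at most $\beta/\alpha\le\frac1{20}$.

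At each bisection, $x$ falls in a half holding less than a fraction $\beta$ of the current part of $K$ with probability at most $\beta$. Thus (G2) fails with probability at most $N\beta\le\frac1{20}$. □

We must choose step laws suited to the convex bodies $G_j$, without knowing which of our samples lie in them. At stage $j$, draw a pool of $k$ points from level $j-1$, where $k$ is a sufficiently large constant times $(n/\beta)\log(n/\beta)$. The law $\sigma_j$ picks an ordered pair $y,y'$ from the pool uniformly and steps by $t(y-y')$. Here $t$ is uniform on $[-\delta,\delta]$ and $\delta=\mu/(2n^2)$. Put
$$D=8n/\beta,\qquad\Phi=\delta/(6nDk^2).$$

**Lemma 7** *Suppose $x$ satisfies the conclusion of Lemma 6, and the ladder up to level $j-1$ is good. Then, with probability at least $1-1/(100N)$, the law $\sigma_j$ is $(\Phi,\mu)$-expanding on $G_j$.*

**Proof** For a hyperplane $H$, let $w(H)$ be the width of $G_j$ perpendicular to $H$. Call a point *far from $H$* if it lies in $G_j$ at distance at least $w(H)/D$ from $H$.

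By (F1), the points of $G_j$ which are not far from $H$ have volume at most $\frac14\beta\,\mathrm{vol}\,G_j\le\frac14\mathrm{vol}\,G_{j-1}$. By Lemma 2 and (G1), a point drawn from level $j-1$ is therefore far from $H$ with probability at least $(\frac34-3\mu)\beta\ge\beta/2$.

The pool is almost surely in general position. The probability that some $n$ of its points span a hyperplane from which no other pool point is far is at most $k^n(1-\beta/2)^{k-n}$. By the choice of $k$, and since $N\le1/\beta$, this is at most $1/(200N)$. A Chernoff bound gives the same estimate for the probability that fewer than $n+1$ pool points lie in $G_j$.

Suppose neither event occurs. Among the pool points in $G_j$, choose $y_0,\dots,y_n$ spanning a simplex of greatest volume. Each vertex is at least as distant from the opposite facet as any other pool point in $G_j$, so it is far from that facet.

Take affine coordinates in which $y_0=0$ and $y_l=e_l$. Then $G_j$ has width at most $D$ in every coordinate. The law $\sigma_j$ uses each direction $y_l-y_0$ with probability at least $1/k^2$, so Lemma 4 gives the result. □

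For a completed ladder define
$$U=\int_Sh_N=\frac{p\,\mathrm{vol}\,T_0}{\lambda w_N}.$$
Always $U\le\mathrm{vol}\,S$. We can estimate $U$ within a factor $(1+\epsilon/7)^2\le1+\epsilon/3$ without calling the generator.

If $x$ is uniform in $K$, Lemmas 3, 6 and 7 show that the completed ladder is good with probability at least $\frac{17}{20}-\frac2{100}$. The expected time for each stage is polynomial as long as the ladder is good. By Markov's inequality and Lemma 2, we may therefore set a polynomial time limit so that, with probability at least $\frac34$, the ladder is built, $U$ is estimated, and
$$(1-3\mu)\,\mathrm{vol}\,K\le U\le\mathrm{vol}\,S.\tag{4}$$

The full algorithm is now as follows.

1. Take $\lceil2\alpha^{-1}\ln(4/\xi)\rceil$ points $x$ from the generator. For each, try to build a ladder and estimate $U$. Give the estimates a total error probability of at most $\xi/4$.
2. Keep the ladder with the largest estimate. Decline if there is none.
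3. Estimate $q=U/\mathrm{vol}\,S$ for this ladder, using fresh points from the generator, with failure probability at most $\xi/4$. Decline if this needs more than $6r/\alpha$ points, where $r$ is the required number of successes.
4. Output the estimate of $U$ divided by that of $q$.

This is $\xi$-sound, as explained after (2). Under the hypothesis of the theorem, each $x$ leads to (4) with probability at least $3\alpha/4$. So some ladder satisfies (4), except with probability $\xi/4$. If the estimates are correct, the selected ladder then has
$$U\ge(1+\epsilon/3)^{-2}(1-3\mu)\,\mathrm{vol}\,K\ge\tfrac13\mathrm{vol}\,K.$$
Hence $q\ge\alpha/3$, and $6r/\alpha=O(\alpha^{-1}\epsilon^{-2}\log(1/\xi))$ points suffice in step 3. This proves Theorem 3. □

### 4.5 Nearly convex sets

We now prove Theorem 4. To tolerate deletions we need better conductance and balanced cuts, so we build the ladder downwards from $T_0=S$. The generator supplies uniform points of $T_0$.

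We may assume $K\subseteq[0,1]^n$, since intersecting with the cube does not increase $\mathrm{vol}(S\triangle K)$. Put
$$\beta=\tfrac13,\qquad\mu=\tfrac1{200},\qquad\eta=\frac{20c}{n\log n}\le10^{-3}.$$
Let $N$ be a sufficiently large multiple of $n$, of order $n^2(L+\log n)$. Take one point $x$ from the generator, and let $Q_0=[0,1]^n$. Step 1 of stage $j$ is as follows.

- Draw $O(\log N)$ points from level $j-1$. Cut $Q_{j-1}$ at their median in the next coordinate, taking the coordinates cyclically. Let $Q_j$ be the part containing $x$, and let $T_j=S\cap Q_j$.
- Draw fresh points from level $j-1$, keeping those in $Q_j$, to form $b=O(\log N)$ batches. Each batch has $k=O(n\log n)$ pairs $y_l,y_l'$. For each batch put
$$\Sigma=\frac1k\sum_l(y_l-y_l')(y_l-y_l')^{\mathsf T}.$$
- The law $\sigma_j$ chooses a batch uniformly and takes a centred Gaussian step with covariance $\delta^2\Sigma$, where $\delta$ is as in Lemma 5.

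Write $C_j=K\cap Q_j$ and $G_j=S\cap C_j$, and put $\Phi=\Phi_0/b$.

**The error remains small.** Let
$$Z_j=\mathrm{vol}(T_j\triangle C_j)/\mathrm{vol}\,T_j.$$
The algorithm uses $x$ only to choose a side of each cut. Given its history through stage $j$, the point $x$ is therefore uniform in $T_j$. It follows that $Z_j$ is a nonnegative supermartingale. Since $Z_0\le\eta/20$, with probability at least $19/20$ we have $Z_j\le\eta$ for all $j$.

We argue stage by stage as long as this bound holds. It gives (G1), and also $\mathrm{vol}(C_j\setminus G_j)\le2\eta\,\mathrm{vol}\,G_j$.

**The cuts are balanced.** Suppose the ladder up to level $j-1$ is good. By Lemma 2,
$$\int_{T_{j-1}}h_{j-1}\ge0.98\,\mathrm{vol}\,T_{j-1}.\tag{5}$$
So the law of a point drawn from this level is within variation distance $0.03$ of the uniform law on $C_{j-1}$. Except with probability $1/(100N)$, each side of the sample median has probability between $0.45$ and $0.55$ under this law. Each side then holds at least $0.4$ of the volume of $C_{j-1}$. This gives (G2), and $\mathrm{vol}\,T_j\ge\frac13\mathrm{vol}\,T_{j-1}$.

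**Some batch rounds the body.** By (5) and the last inequality, $\int_{T_j}h_{j-1}\ge0.94\,\mathrm{vol}\,T_j$. Thus the batch points have density at most $1.1/\mathrm{vol}\,C_j$, and each lies outside $K$ with probability at most $1.1\eta$.

Work in coordinates in which $C_j$ is isotropic. Let
$$E=\{z\in C_j:|z|\le c_0t\sqrt n\},$$
and take $k$ to be a large constant times $c_0^2t^2n\log n$. By (F4), we can choose the constant $t$ large, and then $c$ small, so that each point misses $E$ with probability at most $1/(20k)$. With probability at least $0.9$, all $2k$ points of a batch are then in $E$.

Conditional on this, the points are independent with density at most $2/\mathrm{vol}\,C_j$. Their variance in any unit direction is at most 2. It is at least $1/48$, since the marginal density is at most 2 by (F4). Thus each difference $y_l-y_l'$ has squared length at most $4c_0^2t^2n$, and its second moment matrix has eigenvalues in $[\frac1{24},4]$.

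The matrix Chernoff inequality [25] applies to a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose expectation has least eigenvalue $a$. It shows that the extreme eigenvalues of the sum are at least half, and at most twice, those of the expectation, except with probability $2ne^{-a/(8R)}$. Hence, with probability at least $0.9$, the eigenvalues of $\Sigma$ lie in $[\frac1{48},8]$.

Except with probability $1/(100N)$, at least one of the $b$ batches has this property. In coordinates where its $\Sigma$ is the identity, the covariance of $C_j$ has eigenvalues in $[\frac18,48]$. For small enough $c$ we have $2\eta\le\frac12\mu\Phi_0$. Lemma 5 now gives (G3) with $\Phi=\Phi_0/b$, and Lemma 3 keeps the ladder good.

**The last box lies inside $K$.** By (F1), each cut multiplies the width of $C_{j-1}$ in the chosen coordinate by at most $1-0.4/n$. No other width increases. For our choice of $N$, the diameter of $C_N$ is therefore less than $s=2^{-L}/(100n)$.

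By (F5), $B(x,s)\subseteq K$ except with probability $0.03$. In that case $Q_N$ contains no point at distance $s$ from $x$, since such a point would lie in $C_N$. By convexity, $Q_N\subseteq B(x,s)\subseteq K$. So $T_N$ fills at least $0.99$ of $Q_N$.

All three probabilities needed in (2) are now large enough to estimate. We have $p\ge\lambda\beta^2/4$ by Lemma 3, and $q\ge0.98$ as in (5). The failure probabilities above, including those of the weight estimates, total at most $0.05+0.03+0.03$. With a suitable polynomial time limit, one attempt therefore produces an answer with probability at least $\frac34$.

Make $O(\log(1/\xi))$ attempts and output the first answer. Give their final estimates a total error probability of at most $\xi/2$. This proves Theorem 4. □

## 5 Applications

### 5.1 Unions of convex bodies

If $S$ is a union of $k$ convex bodies, one of them has at least $1/k$ of the volume. Theorem 3 approximates $\mathrm{vol}\,S$ in polynomial time from $O(k/\epsilon^2)$ random points and a membership oracle for the union alone. The pieces need not be identified. The same holds for a convex body from which a polytope with $k$ facets has been removed, since what remains is a union of $k$ convex sets.

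### 5.2 An oracle which accepts too much

Suppose a test for membership in a convex body $K\subseteq[0,1]^n$ accepts all of $K$, and also an arbitrary Borel subset of the cube with volume at most $\theta\,\mathrm{vol}\,K$. This occurs when a separation heuristic sometimes fails to find a violated constraint. Let $\mathrm{vol}\,K\ge2^{-L}$. By Theorem 1, such a test alone is of no use in polynomial time, even for $\theta=2^{-n}$. One random point changes this.

**Corollary 1** *Given such a test, the bound $\theta$, and a single uniform point of $K$, we can compute in time polynomial in $n,L,1+\theta,1/\epsilon$ a number $V$ which, with probability at least $\frac23$, satisfies*
$$\mathrm{vol}\,K/(1+\epsilon)\le V\le(1+\epsilon)(1+\theta)\,\mathrm{vol}\,K.$$

**Proof** Let $S$ be the accepted set and $\alpha=1/(1+\theta)$. Build one ladder as in Section 4.4 and output the estimate of $U$, allowing error probability $\frac1{12}$. The result follows from (4), since $3\mu\le\epsilon/4$. □

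### 5.3 Integration

The next result applies, for example, to a mixture in which one component of substantial weight is log-concave and the others are arbitrary.

**Corollary 2** *Let $f:[0,1]^n\to[0,1]$ be Borel, with $\int f\ge2^{-L}$. Suppose we can evaluate $f$ and sample from the density proportional to it. If $f\ge g$ for some unknown upper semicontinuous log-concave $g$ with $\int g\ge\alpha\int f$, then $\int f$ can be approximated with the guarantees of Theorem 3.*

**Proof** Put $d=4n^2$ and
$$S=\{(z,u)\in[0,1]^{n+d}:\ u_l\le f(z)^{1/d}\text{ for all }l\}.$$
Then $\mathrm{vol}\,S=\int f$, and both oracles for $S$ are easily simulated.

Let $g$ attain its maximum $g_0$ at $z_0$, and put $t(z)=\ln(g_0/g(z))$. The set
$$K=\{(z,u):\ 0\le u_l\le g_0^{1/d}(1-t(z)/d)\text{ for all }l\}$$
is convex. It is contained in $S$ because $(1-t/d)^d\le e^{-t}$ for $0\le t\le d$.

Log-concavity gives $g((z+z_0)/2)\ge\sqrt{g_0\,g(z)}$. Integrating, $\mathbf E\,e^{t/2}\le2^n$ under the density proportional to $g$. Hence $t\le2n$ with probability at least $\frac14$. In this range,
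$$(1-t/d)^d\ge e^{-t-t^2/d}\ge e^{-t-1}.$$
So $\mathrm{vol}\,K\ge\int g/(4e)$, and Theorem 3 applies with $\alpha/11$. □

## 6 The permissible error

Our results treat additions and deletions very differently. A polynomial multiple of the volume may be added to a convex body, but only a fraction $c/(n\log n)$ may be deleted. We have not proved that a constant fraction of deletions can be tolerated, nor that it cannot.

The restriction enters through Lemma 5, where the deleted volume must be smaller than the conductance, and through the requirement in Section 4.5 that a whole batch avoid the errors. The first of these seems the more serious. In a cube, a Gaussian step much longer than $1/n$ per coordinate almost always leaves the body. Deleted walls somewhat thicker than this stop the walk. Crossing them would appear to require steps chosen according to their local direction.

We have not optimised the running times, whose exponents are far larger than those known for convex bodies. Finally, our soundness guarantee assumes that the generator is exactly uniform on $S$. A generator within variation distance $\gamma$ of uniform increases the error probability by at most $\gamma$ times the number of random points used.

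## References

[1] C. H. Bennett, Efficient estimation of free energy differences from Monte Carlo data, *J. Comput. Phys.* **22** (1976), 245–268.

[2] D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, *Proc. 23rd ACM Symposium on Theory of Computing* (1991), 156–163.

[3] K. Bringmann and T. Friedrich, Approximating the volume of unions and intersections of high-dimensional geometric objects, *Comput. Geom.* **43** (2010), 601–610.

[4] K. Chandrasekaran, D. Dadush and S. Vempala, Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies, *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms* (2010).

[5] B. Cousins and S. Vempala, Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47** (2018), 1237–1273.

[6] P. Dagum, R. Karp, M. Luby and S. Ross, An optimal algorithm for Monte Carlo estimation, *SIAM J. Comput.* **29** (2000), 1484–1496.

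[7] M. Dyer and A. Frieze, Computing the volume of convex bodies: a case where randomness provably helps, Research Report 91-104, Department of Mathematics, Carnegie Mellon University, 1991.

[8] M. Dyer, A. Frieze and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38** (1991), 1–17.

[9] R. Eldan, A polynomial number of random points does not determine the volume of a convex body, *Discrete Comput. Geom.* **46** (2011), 29–47.

[10] R. Ge, H. Lee and A. Risteski, Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo, *Advances in Neural Information Processing Systems* **31** (2018).

[11] C. J. Geyer and E. A. Thompson, Annealing Markov chain Monte Carlo with applications to ancestral inference, *J. Amer. Statist. Assoc.* **90** (1995), 909–920.

[12] W. R. Gilks, G. O. Roberts and E. I. George, Adaptive direction sampling, *The Statistician* **43** (1994), 179–189.

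[13] R. B. Grosse, Z. Ghahramani and R. P. Adams, Sandwiching the marginal likelihood using bidirectional Monte Carlo, arXiv:1511.02543, 2015.

[14] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* **51** (2004), 671–697.

[15] R. Kannan, L. Lovász and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13** (1995), 541–559.

[16] R. Kannan, L. Lovász and M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures Algorithms* **11** (1997), 1–50.

[17] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica* (2023), Paper 4.

[18] F. Koehler, H. Lee and T.-D. Vuong, Efficiently learning and sampling multimodal distributions with data-based initialization, arXiv:2411.09117, 2024.

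[19] Y. P. Liu, R. Peng, A. Stepin and C. Tang, Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706, 2026.

[20] L. Lovász and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. 31st IEEE Symposium on Foundations of Computer Science* (1990), 346–354.

[21] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30** (2007), 307–358.

[22] E. Marinari and G. Parisi, Simulated tempering: a new Monte Carlo scheme, *Europhys. Lett.* **19** (1992), 451–458.

[23] G. Paouris, Concentration of mass on convex bodies, *Geom. Funct. Anal.* **16** (2006), 1021–1049.

[24] L. Rademacher and S. Vempala, Testing geometric convexity, *Proc. 24th Conference on Foundations of Software Technology and Theoretical Computer Science* (2004), 469–480.

[25] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.
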